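# The Spectral Interior of Zero-Mean Block Structured Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems whose agents carry several internal variables lead to a block generalisation of the elliptic ensemble, with spectra of many different shapes. We ask which of these shapes are filled uniformly, as the ellipse is. For zero mean, any block size and any correlations, we prove that the logarithmic potential of the large-$N$ (Brown) measure is concave in $|\omega|^2$ along every ray from the origin. When the covariance is positive definite, either the measure is an elliptic law, under an explicit condition on the correlations, or its density has a strictly negative Laplacian at the origin. For degenerate covariances, and in the limit of large blocks, the ellipse is still the only connected domain containing the origin that can be filled uniformly. The same concavity shows that the density of states of a zero-mean Wigner-type matrix, when continuous, is largest at zero.

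## I. Introduction

May's stability criterion [1] rests on the circular law, and its refinements for predator-prey and competitive systems [2] rest on the elliptic law [3]. Both laws fix the outline of the spectrum, and both say that the eigenvalues fill it evenly. When each species or agent has several internal variables, the stability matrix acquires a block structure [4]. Patil, Aguirre-López and Bouchaud [5] derived equations for the outline in this setting, and found a zoo of shapes already for $2\times2$ blocks of zero mean.

We study the zero-mean case of their ensemble. It consists of real Gaussian matrices $\mathbf R$, made of $N\times N$ blocks of size $M\times M$, with

$$
\overline{\mathbf R_{ij}^{\alpha\beta}}=0,\qquad
NM\,\overline{\mathbf R_{ij}^{\alpha\beta}\mathbf R_{kl}^{\alpha'\beta'}}
=\Psi_{\alpha\beta}^{\alpha'\beta'}\delta_{ik}\delta_{jl}+\Upsilon_{\alpha\beta}^{\alpha'\beta'}\delta_{il}\delta_{jk}. \tag{1}
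$$

As $M^2\times M^2$ matrices, $\Psi$ and $\Upsilon$ are symmetric and $\Psi\pm\Upsilon\ge0$. We call the ensemble *nondegenerate* if $\Psi\pm\Upsilon>0$. A uniform self-regulation $-d\,\mathbb 1$ only translates the spectrum, so it is covered as well.

Our question is whether any shape in the zoo, other than the ellipse, is filled evenly. There are of order $M^4$ parameters to tune, so one might expect many examples. We show that among nondegenerate ensembles there are none. The reason is a concavity law obeyed by every ensemble (1).

The closest earlier results concern rotation invariant spectra. For independent entries, Cook, Hachem, Najim and Renfrew [6, Corollary 2.9] bounded the central density from below and identified the variance profiles that give the circular law. Han and Song [7, Theorem 4.2] showed that the limit laws $\nu$ of bounded-row-and-column-sum profiles are characterised by the monotonicity of $\nu(|z|\le r)/r^2$. They trace the necessity of this condition to [6]. Alt and Krüger [8] treated correlated entries with a rotation invariant limit.

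With reciprocal correlations, there are descriptions of the spectral boundary [5, 9] and sufficient conditions for the elliptic law [7, Theorem 1.2]. Formulas for the potential itself are given in [10, 11, 12]. To our knowledge, neither the concavity along individual rays nor a converse to the elliptic law for $\Upsilon\neq0$ has been noted.

In Section II we define the limiting measure and state the concavity law. Section III A settles the question for nondegenerate ensembles, and Section III B treats degenerate ones and large $M$. Sections III C and III D draw consequences for eigenvalue counts and for symmetric matrices. The longer proofs are in the appendices.

## II. Methods

### A. The eigenvalue distribution for $N\to\infty$

Choose real $M\times M$ matrices $B_k$ and $C_l$ with

$$
(\Psi+\Upsilon)_{\alpha\beta}^{\alpha'\beta'}=2M\sum_kB_k^{\alpha\beta}B_k^{\alpha'\beta'},\qquad
(\Psi-\Upsilon)_{\alpha\beta}^{\alpha'\beta'}=2M\sum_lC_l^{\alpha\beta}C_l^{\alpha'\beta'}.
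$$

Then $\mathbf R$ has the law of $\sum B_k\otimes\mathbf S_k+\sum C_l\otimes\mathbf T_l$. Here the $\mathbf S_k$ are symmetric and the $\mathbf T_l$ antisymmetric independent Gaussian matrices, with off-diagonal variance $1/N$. Let $(A_k)$ list the matrices $B_k$ and $iC_l$. By asymptotic freeness [13], $\mathbf R$ converges in $*$-moments to

$$
X=\sum_kA_k\otimes s_k, \tag{2}
$$

where the $s_k$ are free standard semicircular elements. Nondegeneracy means that the $A_k$ span all complex $M\times M$ matrices over the real numbers.

The correlations enter through the maps $\mathcal P(Y)=\sum A_kYA_k^*$, its adjoint $\mathcal P^*(Y)=\sum A_k^*YA_k$, and $\mathcal C(Y)=\sum A_kYA_k$. In components,

$$
\mathcal P(Y)_{\alpha\alpha'}=\frac1M\sum_{\beta,\beta'}\Psi_{\alpha\beta}^{\alpha'\beta'}Y_{\beta\beta'},\qquad
\mathcal C(Y)_{\alpha\beta'}=\frac1M\sum_{\beta,\alpha'}\Upsilon_{\alpha\beta}^{\alpha'\beta'}Y_{\beta\alpha'}.
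$$

We write $\operatorname{tr}$ for the normalised trace, of matrices or of operators. For an $M\times M$ matrix $a$ and $\epsilon>0$, put

$$
L_\epsilon(a)=\tfrac12\operatorname{tr}\log\big[(a-X)^*(a-X)+\epsilon^2\big],\qquad L(a)=\lim_{\epsilon\downarrow0}L_\epsilon(a).
$$

Thus $L(a)$ is the logarithm of the Fuglede–Kadison determinant of $a-X$. This determinant is multiplicative. The Brown measure $\nu$ of $X$ is the compactly supported probability measure defined by [14]

$$
U(\omega):=L(\omega\mathbb 1)=\int\log|\omega-z|\,d\nu(z). \tag{3}
$$

The electrostatic potential of [5] corresponds to $-2U$. Since $X$ and $-X$ have the same distribution, $U$ is even.

For a nondegenerate ensemble, $\nu$ is the limit in probability of the eigenvalue distribution of $\mathbf R$. Indeed, $\mathbf R$ is then the sum of another ensemble (1) and an independent real Ginibre matrix. Śniady [15] proved that adding a fixed multiple of a complex Ginibre matrix, to matrices converging in $*$-moments, makes the eigenvalue distribution converge to the Brown measure of the limiting sum. Tao and Vu [16] showed that this limit does not depend on the law of the independent noise entries.

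For symmetric $\mathbf R$, convergence to $\nu$ follows from the moments. For other degenerate ensembles, our theorems are statements about $\nu$ only.

### B. Concavity along rays

All our results come from the following inequality, proved in Appendix A.

**Theorem 1.** *Let $X$ be given by (2), with arbitrary complex matrices $A_k$. For every matrix $a$ and every $\epsilon>0$, the function $f(r)=L_\epsilon(ra)$ satisfies*

$$
0\le rf'(r)\le2,\qquad rf''(r)\le f'(r)\qquad(r>0). \tag{4}
$$

*Consequently, for every $\omega\neq0$,*

$$
t\mapsto U(\sqrt t\,\omega)\quad\text{is finite, nondecreasing and concave on }(0,\infty). \tag{5}
$$

*Property (5) also holds for the potential of any compactly supported weak limit of such measures $\nu$, with $M$ allowed to grow.*

### C. Simple cases

An *elliptic law* is the uniform distribution on an ellipse centred at the origin. If its semi-axes are $a_1$ and $a_2$, along the $x$ and $y$ directions, its potential inside the ellipse is

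$$
U(x+iy)=U(0)+\frac{x^2}{a_1(a_1+a_2)}+\frac{y^2}{a_2(a_1+a_2)}. \tag{6}
$$

This is the case $M=1$, with $a_{1,2}=\sigma(1\pm\tau)$ for variance $\sigma^2$ and reciprocal correlation $\tau$. The function (6) is linear in $t$ along every ray. So the elliptic law saturates (5) throughout its interior.

When $\Upsilon=0$, the potential is radial and $r\,\partial_rU=\nu(|z|\le r)$. Then (5) reduces to the monotonicity of [6, 7]. When $\Upsilon\neq0$, it gives a separate constraint in each direction. The uniformity question needs this directional information.

## III. Results

### A. The centre of the spectrum

**Theorem 2.** *Suppose that the ensemble (1) is nondegenerate. Then $\nu$ has a real analytic density $\rho$ near the origin, and $\nabla^2\rho(0)\le0$. The following are equivalent.*

1. *$\nu$ is the uniform distribution on some set of positive area.*
2. *$\nabla^2\rho(0)=0$.*
3. *There are $\sigma>0$, $\tau\in(-1,1)$ and a positive definite matrix $\Lambda$ such that*
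$$
\mathcal P(\Lambda)=\sigma^2\Lambda,\qquad \mathcal P^*(\Lambda^{-1})=\sigma^2\Lambda^{-1},\qquad \mathcal C(\mathbb 1)=\tau\sigma^2\mathbb 1. \tag{7}
$$
4. *$\nu$ is an elliptic law.*

*In that case the semi-axes are $\sigma(1\pm\tau)$. Otherwise, let $-\kappa<0$ be the smaller eigenvalue of the Hessian of $\rho$ at the origin. The larger eigenvalue is at most $(17-12\sqrt2)\,\kappa$, and this constant is attained for $M=2$.*

The proof is in Appendix B. It gives the expansion

$$
U(\omega)=U(0)+Q(\omega)-W(\omega)+O(|\omega|^6), \tag{8}
$$

where $Q$ is a quadratic form and $W$ is an explicit nonnegative quartic form in the real and imaginary parts of $\omega$. The form $W$ vanishes identically exactly when (7) holds.

One number, measured at one point, therefore decides whether the whole spectrum is elliptic. Any other outline comes with a density that falls away from the centre on circular average. The centre need not be a local maximum. But the density can rise in one direction at only about $1/34$ of the rate at which it falls in the other.

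As an example, take the family with constant correlations in [5, Fig. 1]:

$$
\Psi_{\alpha\beta}^{\alpha'\beta'}=(1-\tau_0)\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\tau_0,\qquad \Upsilon_{\alpha\beta}^{\alpha'\beta'}=\gamma.
$$

Let $M\ge2$, with parameters in the nondegenerate range. Here $\mathcal P=\mathcal P^*$. By the Perron–Frobenius theorem for strictly positive maps, (7) forces $\Lambda^{-1}\propto\Lambda$, so $\Lambda$ is scalar. The off-diagonal entries of $\mathcal P(\mathbb 1)$ and $\mathcal C(\mathbb 1)$ are $\tau_0$ and $\gamma$. Hence $\nabla^2\rho(0)<0$ unless $\tau_0=\gamma=0$.

### B. Degenerate covariances and large $M$

The local criterion of Theorem 2 needs nondegeneracy. A direct sum of two Ginibre matrices with different variances has a flat centre and is not elliptic. A global statement survives, even as $M\to\infty$.

**Theorem 3.** *Let $\nu$ be the measure of any ensemble (1), or a compactly supported weak limit of such measures. If $\nu$ is the uniform distribution on a connected open set $O$ containing the origin, then $\nu$ is an elliptic law.*

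*Proof.* Let $\rho_0$ be the density. The function $U-\frac\pi2\rho_0|\omega|^2$ is harmonic in $O$, so near the origin it equals $\operatorname{Re}\sum c_k\omega^k$. By (5),

$$
(r^2\partial_r^2-r\partial_r)\,U=\operatorname{Re}\sum_k k(k-2)c_k\omega^k\le0 .
$$

This function is harmonic and vanishes at the origin. By the maximum principle it is zero, so $c_k=0$ for $k\ne0,2$. Since $O$ is connected, $U=U(0)+Q$ throughout $O$ for some quadratic form $Q$.

Concavity along rays now gives $U\le U(0)+Q$ in the whole plane. As $U\to\infty$ at infinity, $Q$ is positive definite.

By (6), there is an elliptic law $\nu'$ whose potential $U'$ equals $U'(0)+Q$ on its support. By (5) for $M=1$, we also have $U'\le U'(0)+Q$ everywhere. Therefore

$$
\int(U-U')\,d\nu\ \ge\ U(0)-U'(0)\ \ge\ \int(U-U')\,d\nu'.
$$

So $\iint\log|z-w|\,d(\nu-\nu')(z)\,d(\nu-\nu')(w)\ge0$. For two compactly supported probability measures of finite energy, this integral is negative unless they coincide [17, Lemma I.1.8]. Hence $\nu=\nu'$. ∎

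The last step is the standard uniqueness argument for equilibrium measures. That a quadratic interior potential characterises the ellipse is classical [18]. What Theorem 1 supplies is that the potential has to be quadratic.

### C. Counting eigenvalues in windows

Let $\phi$ be a $2\pi$-periodic $C^2$ function. Define a star-shaped window and a weight by

$$
\Omega=\{re^{i\theta}:0\le r<e^{\phi(\theta)}\},\qquad m=2+2\phi'^2+\phi''.
$$

**Theorem 4.** *For every ensemble (1), the following hold.*

*(a) For $\lambda>1$,*
$$
\nu(\lambda\Omega\setminus\Omega)\le\frac{\log\lambda}{\pi}\int_0^{2\pi}\max(m,0)\,d\theta .
$$
*In particular, a regular real analytic arc that carries mass away from the origin lies on a line through the origin.*

*(b) The ratio $\nu(|z|<r)/r^2$ is nonincreasing in $r$.*

*(c) If the ensemble is nondegenerate and $m\ge0$, then $\nu(\Omega)\le\rho(0)\operatorname{Area}(\Omega)$. The inequality is strict unless $\nu$ is an elliptic law.*

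The proof is in Appendix C.

The bound in (a) depends on neither $M$ nor the correlations. Eigenvalues can therefore condense on radial segments, but not on a ring. With self-regulation $-d\,\mathbb 1$, the fraction $\nu(\operatorname{Re}z>d)$ of unstable modes is continuous in $d>0$.

Part (b) extends the inequality of [6, 7] to arbitrary correlations. Combined with [7, Theorem 4.2], it shows that correlations create no distribution of the moduli $|z|$ that independent entries cannot also produce.

The condition $m\ge0$ in (c) is equivalent to $(e^{2\phi})''+4e^{2\phi}\ge0$. It holds for discs, for centred ellipses of aspect ratio at most $\sqrt3$, and for the two-lobed windows $r^2<c+\cos2\theta$ with $c>1$. If such a window contains the spectrum, then $\rho(0)\ge1/\operatorname{Area}(\Omega)$. In this way the outline computed in [5] bounds the central density from below.

### D. Symmetric matrices

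**Theorem 5.** *Suppose that the $A_k$ are Hermitian, as they are when $\mathbf R$ is symmetric. Then $\nu([-x,x])/x$ is nonincreasing in $x>0$. Hence $\nu$ has a density $\rho_1$ on the real line away from zero, and*

$$
\rho_1(x)\le\frac{\nu([-|x|,|x|])}{2|x|}\quad\text{for almost every }x.
$$

*If $\nu$ has a continuous density, that density is largest at $x=0$.*

The proof is in Appendix D. The theorem covers every zero-mean Wigner-type matrix [19]. Given a symmetric variance profile $v_{\alpha\beta}$, take as the $A_k$ the matrices $\sqrt{v_{\alpha\beta}}\,(e_{\alpha\beta}+e_{\beta\alpha})$ for $\alpha<\beta$ and $\sqrt{v_{\alpha\alpha}}\,e_{\alpha\alpha}$, where the $e_{\alpha\beta}$ are matrix units. Then $\nu$ is the self-consistent density of states of that profile. A profile may split the spectrum into several bands, but no band can be taller than the centre.

This is a large-$N$ effect. For a single real symmetric traceless $2\times2$ Gaussian matrix, the mean density of states vanishes at zero.

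## IV. Discussion

Correlations within and between blocks give great freedom to the outline of the spectrum, but much less to its interior. At zero mean the potential is concave in $|\omega|^2$ along every ray, and the elliptic law is the case of equality. This is why a nondegenerate ensemble cannot deform the ellipse and keep it evenly filled.

Two questions remain open. The first is whether (5), together with the obvious reflection symmetries, characterises the measures that arise as $M\to\infty$. For the distribution of the moduli it is the only obstruction [7], but we have no converse in the plane. The second concerns a mean that is not a multiple of the identity. Inequality (4) still applies, with $a$ equal to $\omega\mathbb 1$ minus the mean, but it no longer compares different points $\omega$. We do not know whether a nondegenerate ensemble with such a mean can have a uniform spectrum.

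## Appendix A: Proof of the concavity law

### 1. The Dyson equation

Define the Hermitian $2M\times2M$ matrices and the map

$$
K_k=\begin{pmatrix}0&A_k\\A_k^*&0\end{pmatrix},\qquad h=\begin{pmatrix}0&a\\a^*&0\end{pmatrix},\qquad \mathcal S(Y)=\sum_kK_kYK_k .
$$

Let $H=h-\sum K_k\otimes s_k$, and let $G$ be the matrix obtained from $(H-i\epsilon)^{-1}$ by tracing out the semicircular elements. It is the unique solution with $\operatorname{Im}G=(G-G^*)/2i>0$ of [20]

$$
G^{-1}+\mathcal S(G)=h-i\epsilon. \tag{A1}
$$

Since $L_\epsilon(a)=\frac12\operatorname{tr}\log(H^2+\epsilon^2)$, we have

$$
dL_\epsilon=\operatorname{Re}\operatorname{tr}(G\,dh). \tag{A2}
$$

We use the inner product $\langle Y,Z\rangle=\operatorname{tr}Y^*Z$, with norm $\|\cdot\|_2$.

### 2. The two derivatives

Replace $h$ by $rh$ in (A1). We use the balanced polar decomposition and the saturated self-energy operator of Ajanki, Alt, Erdős and Krüger [21, 22]. Put

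$$
\Theta=(\operatorname{Im}G)^{-1/2}(\operatorname{Re}G)(\operatorname{Im}G)^{-1/2},\quad
D=(\operatorname{Im}G)^{1/2}(1+\Theta^2)^{1/4},\quad
V=\frac{\Theta+i}{\sqrt{1+\Theta^2}} .
$$

Then $G=DVD^*$. The matrix $V=V_1+iV_2$ is unitary, with $V_1$ Hermitian and $V_2>0$. The map

$$
\mathcal F(Y)=D^*\mathcal S(DYD^*)D=\sum_k(D^*K_kD)\,Y\,(D^*K_kD)
$$

is self-adjoint and preserves positivity.

Put $\beta=rD^*hD$. Multiplying (A1) by $D^*$ on the left and $D$ on the right gives $V^*+\mathcal F(V)=\beta-i\epsilon D^*D$. Its Hermitian and anti-Hermitian parts are

$$
(1+\mathcal F)V_1=\beta,\qquad(1-\mathcal F)V_2=\epsilon D^*D .
$$

The second equation gives $\mathcal F(V_2)\le(1-\delta)V_2$ for some $\delta>0$. Every Hermitian matrix lies between two multiples of $V_2$, so $\mathcal F^n\to0$. As $\mathcal F$ is self-adjoint, $-1<\mathcal F<1$.

By (A2) and the first equation,

$$
rf'=\langle\beta,V_1\rangle=\langle V_1,(1+\mathcal F)V_1\rangle=\langle\beta,(1+\mathcal F)^{-1}\beta\rangle. \tag{A3}
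$$

Since $\|V_1\|_2\le1$, this lies in $[0,2]$.

Next differentiate (A1) in $r$, and write $r\,dG/dr=DYD^*$. This gives

$$
\mathcal F(Y)-V^*YV^*=\beta,\qquad r^2f''=\operatorname{Re}\langle\beta,Y\rangle .
$$

Set $Z=-V^*YV^*-Y$, so that $\beta=(1+\mathcal F)Y+Z$. Substituting this into (A3) and into the formula for $f''$, we get

$$
\begin{aligned}
rf'&=\langle Y,(1+\mathcal F)Y\rangle+2\operatorname{Re}\langle Y,Z\rangle+\langle Z,(1+\mathcal F)^{-1}Z\rangle,\\
r^2f''&=\langle Y,(1+\mathcal F)Y\rangle+\operatorname{Re}\langle Y,Z\rangle .
\end{aligned}
$$

Because $V$ is unitary, $\|Y+Z\|_2=\|Y\|_2$. Hence $\operatorname{Re}\langle Y,Z\rangle=-\frac12\|Z\|_2^2$, and

$$
rf'-r^2f''=\frac12\Big\langle Z,\frac{1-\mathcal F}{1+\mathcal F}\,Z\Big\rangle\ \ge\ 0 .
$$

This proves (4).

### 3. Passing to the limit

By (4), $f(\sqrt t)$ is nondecreasing and concave in $t$, and $f$ is 2-Lipschitz in $\log r$. Take $a=\omega\mathbb 1$ and let $\epsilon\downarrow0$. The limit is finite for large $r$ by (3), so it is finite for all $r>0$. This proves (5).

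Now let $\nu_n\to\nu$ weakly, with $\nu$ compactly supported, and let $U_n$ and $U$ be the potentials. Take a smooth probability density $\chi$, radial about the point $1$ and supported near it, and set

$$
U^\chi(\omega)=\int U(\zeta\omega)\chi(\zeta)\,d^2\zeta .
$$

Each $U_n^\chi$ has property (5) and the same Lipschitz bound. For $\omega\ne0$, the function

$$
z\mapsto\int\log|\zeta\omega-z|\,\chi(\zeta)\,d^2\zeta-\log\max(1,|z|)
$$

is bounded and continuous. So $U_n^\chi\to U^\chi$ pointwise, after subtracting constants that do not depend on $\omega$. Finally, $U$ is subharmonic, so $U^\chi\to U$ pointwise as $\chi$ concentrates at $1$. Both limits preserve monotonicity, concavity and the Lipschitz bound. ∎

## Appendix B: Expansion at the origin

### 1. Rescaling

For a nondegenerate ensemble, $\mathcal P$ sends every nonzero positive semidefinite matrix to a positive definite one. By Gurvits' operator scaling theorem [23, Theorem 4.7], there are then invertible matrices $S,T$ such that $\tilde A_k=SA_kT$ satisfy

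$$
\sum_k\tilde A_k\tilde A_k^*=\sum_k\tilde A_k^*\tilde A_k=\mathbb 1 .
$$

Mai and Speicher [10] used this scaling to compute $U(0)$.

Put $b=ST$. By multiplicativity of the determinant, $U(\omega)$ differs by a constant from $\tilde L(\omega b)$, where tildes refer to the matrices $\tilde A_k$. In this appendix, $K_k$ and $\mathcal S$ are built from the $\tilde A_k$, and $h$ from $a=\omega b$. The $\tilde A_k$ still span all complex matrices over the reals. We need two consequences of this.

First, $\sum K_k^2=\mathbb 1$ gives

$$
\langle Y,(1\mp\mathcal S)Y\rangle=\tfrac12\sum_k\|K_kY\mp YK_k\|_2^2 .
$$

The $K_k$ generate the full matrix algebra, and they anticommute with $J=\operatorname{diag}(\mathbb 1,-\mathbb 1)$. Hence

$$
-1\le\mathcal S\le1,\qquad\ker(1-\mathcal S)=\mathbb C\,\mathbb 1,\qquad\ker(1+\mathcal S)=\mathbb C\,J. \tag{B1}
$$

Second, in operator norm,

$$
\|\tilde{\mathcal C}(Y)\|<\|Y\|\qquad(Y\ne0). \tag{B2}
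$$

Otherwise there are $Y$ of norm one and unit vectors $\xi,\eta$ with $\langle\eta,\tilde{\mathcal C}(Y)\xi\rangle\ge1$. Expanding the square gives $\sum\|Y\tilde A_k\xi-\tilde A_k^*\eta\|^2\le0$. By real linearity, $YA\xi=A^*\eta$ for every complex matrix $A$. Comparing $A=\mathbb 1$ with $A=i\mathbb 1$ gives $\eta=0$, a contradiction.

### 2. Analyticity

At $\omega=\epsilon=0$, equation (A1) has the solution $G=i\mathbb 1$. Its linearisation there is $1+\mathcal S$. By (B1) and the implicit function theorem, the equation

$$
G^{-1}+\mathcal S(G)-h+i\epsilon=\lambda J,\qquad \operatorname{tr}JG=0, \tag{B3}
$$

has a solution $(G,\lambda)$ near $(i\mathbb 1,0)$ that is real analytic in $(\omega,\epsilon)$.

We claim that $\lambda=0$. Multiply (B3) by the anticommutator $\{J,G\}$ and take the trace. The term with $G^{-1}$ vanishes because $\operatorname{tr}J=0$. The term with $h$ vanishes because $\{J,h\}=0$, and the term with $\epsilon$ because $\operatorname{tr}JG=0$.

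For the remaining term, note that $\mathcal S(\{J,G\})=-\{J,\mathcal S(G)\}$ and $\operatorname{tr}Y\mathcal S(Z)=\operatorname{tr}\mathcal S(Y)Z$. These show that $\operatorname{tr}\{J,G\}\mathcal S(G)$ equals its own negative. We are left with $2\lambda\operatorname{tr}G=0$, so $\lambda=0$.

For $\epsilon>0$ this solution has $\operatorname{Im}G>0$, so it is the solution of (A1). By (A2), $\tilde L_\epsilon(\omega b)-\tilde L_\epsilon(0)$ extends analytically to $\epsilon=0$ for $\omega$ near zero. Thus $U$ and $\rho=\nabla^2U/2\pi$ are real analytic near the origin.

### 3. The quartic term

Set $\epsilon=0$ and write $G=i+G_1+G_2+G_3+\cdots$, with $G_n\perp J$ homogeneous of degree $n$ in $(\omega,\bar\omega)$. Using $(i+Y)^{-1}=-i+Y+iY^2-Y^3+\cdots$, we obtain

$$
(1+\mathcal S)G_1=h,\qquad(1+\mathcal S)G_2=-iG_1^2,\qquad(1+\mathcal S)G_3=G_1^3-i\{G_1,G_2\}.
$$

Below, $1+\mathcal S$ is inverted on $J^\perp$. The matrix $G_1$ is Hermitian and block off-diagonal, and

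$$
\operatorname{tr}hG_3=\operatorname{tr}G_1(1+\mathcal S)G_3=\operatorname{tr}G_1^4-2\langle G_1^2,(1+\mathcal S)^{-1}G_1^2\rangle .
$$

Integrating (A2) along a ray, and using that $U$ is even, we get (8) with

$$
Q=\tfrac12\operatorname{tr}hG_1,\qquad W=\frac14\Big\langle G_1^2,\frac{1-\mathcal S}{1+\mathcal S}\,G_1^2\Big\rangle. \tag{B4}
$$

By (B1), $W(\omega)\ge0$, with equality exactly when $G_1^2$ is scalar.

Write $W=r^4w(\theta)$, where

$$
w=w_0+w_1\cos2(\theta-\theta_1)+w_2\cos4(\theta-\theta_2),\qquad w_1\ge0 .
$$

Then

$$
\rho=\rho(0)-\frac{r^2}{2\pi}\big[16w_0+12w_1\cos2(\theta-\theta_1)\big]+O(r^4). \tag{B5}
$$

So $\nabla^2\rho(0)=-32w_0/\pi\le0$, with equality exactly when $W\equiv0$.

Adding the values of $w\geq0$ at $\theta=\theta_1\pm3\pi/8$ cancels the last harmonic and gives Fejér's inequality $w_1\le\sqrt2\,w_0$. By (B5), the larger eigenvalue of the Hessian is therefore at most $\kappa$ times

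$$
\frac{12\sqrt2-16}{12\sqrt2+16}=17-12\sqrt2 .
$$

### 4. The equivalences in Theorem 2

The implication 4 ⇒ 1 is trivial. The implication 1 ⇒ 2 holds because $\rho$ is continuous near the origin and takes at most two values almost everywhere.

**2 ⇒ 3.** Write

$$
G_1=\begin{pmatrix}0&q^*\\q&0\end{pmatrix},\qquad q=\bar\omega P_1+\omega P_2 .
$$

The equation for $G_1$ reads $q^*+\tilde{\mathcal C}(q)=\omega b$, that is,

$$
P_1^*+\tilde{\mathcal C}(P_2)=b,\qquad P_2^*+\tilde{\mathcal C}(P_1)=0. \tag{B6}
$$

Since $b\ne0$, we have $P_1\ne0$. Then (B2) gives $\|P_2\|<\|P_1\|$.

If $W\equiv0$, then $q^*q$ is scalar for every $\omega$. Hence there are numbers $u,c$ with

$$
P_1^*P_1+P_2^*P_2=u\mathbb 1,\qquad P_1^*P_2=c\mathbb 1 .
$$

As $u\ge\|P_1\|^2>\|P_2\|^2$, the matrix $P_1$ is invertible, and $P_2=c(P_1^*)^{-1}$. Every eigenvalue $p$ of $P_1^*P_1$ therefore solves $p+|c|^2/p=u$.

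Suppose two distinct roots $p_-<p_+$ both occurred. Then $\|P_2\|^2=|c|^2/p_-=p_+=\|P_1\|^2$, which is impossible. So $P_1$ is a multiple of a unitary matrix, and $P_2$ is a multiple of $P_1$.

By (B6), both $\tilde{\mathcal C}(P_1)$ and $b$ are multiples of $P_1^*$. Thus $\sigma b$ is unitary for some $\sigma>0$, and $b^{-1}\tilde{\mathcal C}(b^{-1})$ is scalar. The matrices $A_k'=b^{-1}\tilde A_k=T^{-1}A_kT$ then satisfy

$$
\sum A_k'A_k'^*=\sum A_k'^*A_k'=\sigma^2\mathbb 1,\qquad\sum A_k'^2=\tau\sigma^2\mathbb 1. \tag{B7}
$$

Here $|\tau|<1$ by (B2), and $\tau$ is real because $\mathcal C(\mathbb 1)$ is real. This is (7), with $\Lambda=TT^*$.

**3 ⇒ 4.** Conjugating by $T=\Lambda^{1/2}$ leaves $\nu$ unchanged and gives (B7). Consider matrices whose four blocks are scalar. On them, the Dyson equation of the $A_k'$ with $a=\omega\mathbb 1$ is that of the $M=1$ ensemble with parameters $\sigma,\tau$. By uniqueness and (A2), the two potentials have the same gradient. So $\nu$ is the elliptic law with semi-axes $\sigma(1\pm\tau)$.

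### 5. The constant is attained

Take $M=2$. Let $\tilde{\mathbf R}$ have entries of variance $1/(2N)$. Let them be independent, except that $\tilde{\mathbf R}^{11}_{ij}$ and $\tilde{\mathbf R}^{11}_{ji}$ have correlation $2/3$. (The diagonal variances are adjusted as in (1).) Put $\mathbf R=b^{-1}\tilde{\mathbf R}$, with $b=\operatorname{diag}(b_1,1)$ and $b_1>0$. This ensemble is nondegenerate, and we may take $S=b$, $T=\mathbb 1$.

We have $\tilde{\mathcal P}(Y)=\tilde{\mathcal P}^*(Y)=(\operatorname{tr}Y)\mathbb 1$ and $\tilde{\mathcal C}(Y)=\operatorname{diag}(Y_{11}/3,0)$. For $\omega=x+iy$,

$$
q=\operatorname{diag}\big(b_1(\tfrac34x-\tfrac32iy),\ x-iy\big).
$$

The map $\mathcal S$ annihilates block diagonal matrices with traceless blocks. So (B4) becomes

$$
W=\tfrac1{16}\Big[\big(1-\tfrac9{16}b_1^2\big)x^2-\big(\tfrac94b_1^2-1\big)y^2\Big]^2 .
$$

For some $b_1^2\in(4/9,16/9)$, the bracket is a multiple of $x^2-(3+2\sqrt2)y^2$. Then $w$ is a positive multiple of

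$$
\big(\cos2\theta-1/\sqrt2\big)^2=1-\sqrt2\cos2\theta+\tfrac12\cos4\theta,
$$

so $w_1=\sqrt2\,w_0$. This completes the proof of Theorem 2. ∎

## Appendix C: Windows

Use the coordinates $\omega=e^{s+i\theta}$. For a smooth function $u$, the integral of $\nabla^2u$ over $\Omega$ is the flux $\int(u_s-\phi'u_\theta)\,d\theta$ through the curve $s=\phi(\theta)$. Along this curve, $u_\theta=du/d\theta-\phi'u_s$. Integrating by parts gives

$$
\int_\Omega\nabla^2u=\int_0^{2\pi}\big[(1+\phi'^2)\,u_s+\phi''u\big]_{s=\phi(\theta)}\,d\theta. \tag{C1}
$$

For an invertible matrix $b$, the functions $u_\epsilon(\omega)=L_\epsilon(\omega b)$ are smooth and even. They are subharmonic, because with $Y=\omega b-X$,

$$
\nabla^2u_\epsilon=2\epsilon^2\operatorname{tr}\big[(Y^*Y+\epsilon^2)^{-1}b^*(YY^*+\epsilon^2)^{-1}b\big]\ge0 .
$$

In (a) and (b) we take $b=\mathbb 1$. In (c) we take $u_\epsilon=\tilde L_\epsilon(\omega b)$ from Appendix B. In both cases $u_\epsilon$ decreases to $U$ plus a constant, so $\nu_\epsilon=\nabla^2u_\epsilon/2\pi$ converges vaguely to $\nu$. For $u=u_\epsilon$, inequality (4) reads $0\le u_s\le2$ and $u_{ss}\le2u_s$.

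**(a)** Let $n(s)=\nu_\epsilon(e^s\Omega)$. Apply (C1) to $e^s\Omega$ and differentiate in $s$:

$$
2\pi n'=\int\big[(1+\phi'^2)u_{ss}+\phi''u_s\big]d\theta\le\int m\,u_s\,d\theta\le2\int\max(m,0)\,d\theta. \tag{C2}
$$

Integrate this over an open shell slightly larger than $\lambda\Omega\setminus\Omega$, and let $\epsilon\downarrow0$. This gives the stated bound.

It follows that the boundary of every window has zero mass, and that there are no atoms away from the origin. Now take a regular analytic arc that does not lie on a line through the origin. Its tangent is radial only at isolated points. Near any other nonzero point, the arc is part of the boundary of a window. So it carries no mass away from the origin.

**(b)** For $\phi=0$ we have $m=2$ and $2\pi n=\int u_s\,d\theta$. The first inequality in (C2) then says $n'\le2n$. Circles have zero mass by (a), so the monotonicity passes to the limit.

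**(c)** Let $E_\epsilon$ be $u_\epsilon$ minus its Taylor polynomial of degree two at the origin. Along each ray, $E_\epsilon$ is concave in $t=r^2$, and its value and slope vanish at $t=0$. Hence $E_\epsilon\le0$ and $\partial_sE_\epsilon=2t\,\partial_tE_\epsilon\le2E_\epsilon$. Writing $\rho_\epsilon$ for the density of $\nu_\epsilon$, formula (C1) gives

$$
2\pi\big[\nu_\epsilon(\Omega)-\rho_\epsilon(0)\operatorname{Area}(\Omega)\big]\le\int m\,E_\epsilon\,d\theta .
$$

By Appendix B 2, $\rho_\epsilon(0)\to\rho(0)$, and $E_\epsilon\to E:=U-U(0)-Q$ pointwise. Since $mE_\epsilon\le0$, Fatou's lemma gives

$$
2\pi\big[\nu(\Omega)-\rho(0)\operatorname{Area}(\Omega)\big]\le\int m\,E\,d\theta\le0 .
$$

If $\nu$ is not elliptic, then $W>0$ on all but finitely many rays. On those rays $E<0$ near the origin, and hence for all $r>0$ by concavity. As $m\ge0$ and $\int m\,d\theta\ge4\pi$, the inequality is strict. ∎

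## Appendix D: Symmetric matrices

Here $X$ is self-adjoint, and $\nu$ is its spectral distribution, which is even. For real $y>0$, put $u(y)=L_\epsilon(y\mathbb 1)$ and $k(y)=u'(y)/y$. By (4), $k$ is nonnegative and nonincreasing. By evenness of $\nu$,

$$
k(y)=\operatorname{Re}\int\frac{d\nu(z)}{y^2+(\epsilon-iz)^2},
$$

which tends to zero as $y\to\infty$.

Let $\ell(v)=\log\big|\frac{1+v}{1-v}\big|$. For $x>0$ and $\operatorname{Re}\zeta>0$, we have the classical integral

$$
\int_0^\infty\frac{y\,\ell(y/x)}{y^2+\zeta^2}\,dy=\pi\int_0^x\frac{\zeta\,d\xi}{\zeta^2+\xi^2}.
$$

Take $\zeta=\epsilon-iz$, take real parts, and integrate against $\nu$. Let $n_\epsilon(x)$ be the mass given to $[-x,x]$ by the convolution of $\nu$ with the Cauchy law of width $\epsilon$. We obtain

$$
\frac{\pi^2}{2}\,n_\epsilon(x)=\int_0^\infty y\,k(y)\,\ell(y/x)\,dy .
$$

Now write $k(y)=\int_y^\infty(-k'(\xi))\,d\xi$ and exchange the integrals:

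$$
\frac{\pi^2}{2}\,\frac{n_\epsilon(x)}{x}=\int_0^\infty(-k'(\xi))\,\xi\,g(\xi/x)\,d\xi,\qquad
g(v)=\frac1v\int_0^v y\,\ell(y)\,dy=1+\frac{v^2-1}{2v}\,\ell(v).
$$

The function $g$ is continuous. For $v\ne1$,

$$
g'(v)=\frac{1+v^2}{2v^2}\Big[\ell(v)-\frac{2v}{1+v^2}\Big]\ge0,
$$

because $\ell(v)\ge2\min(v,1/v)$. So $n_\epsilon(x)/x$ is nonincreasing.

The measure $\nu$ has no atoms away from zero, since $U$ is finite there. Letting $\epsilon\downarrow0$ therefore shows that $n(x)=\nu([-x,x])$ has $n(x)/x$ nonincreasing. Hence $n$ is locally Lipschitz on $(0,\infty)$, and $2\rho_1=n'\le n/x$ almost everywhere. If the density is continuous, then $n(x)/2x\le\lim_{y\downarrow0}n(y)/2y=\rho_1(0)$. This proves Theorem 5. ∎
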